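\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\joker}{\circledast}
\newcommand{\cnt}{\operatorname{count}}
\newcommand{\Dtr}{\mathcal{D}^{\mathrm{train}}}
\newcommand{\seen}{\mathrm{seen}}
\newcommand{\unseen}{\mathrm{unseen}}
\newcommand{\class}{\mathrm{class}}

\title{A Counting Proof of Coverage for\\ Conformal Good--Turing Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main guarantee of Xie, Zhou, Liang, Favaro and Sesia: conformal Good--Turing classification has finite-sample marginal coverage under exchangeability alone, even when the test label may be new.
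We fix the $n+1$ observations, let each serve as the test point in turn, and count the errors.
The proof takes about one page and invokes no outside result. It covers all three conformal Good--Turing $p$-values, allows ties, and handles full conformal prediction, random splitting and selective splitting in a single step.
Because the count holds for every data set, it also applies to the missing-mass adjustment, whose validity was known only asymptotically. If singleton labels are always used for training, this adjustment has coverage at least $1-\alpha-2/(n+1)$ for every $n$, and a slight modification has coverage at least $1-\alpha$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A classifier for faces or species will sooner or later meet a class that is missing from its data.
A conformal prediction set \citep{vovk2005algorithmic} that lists only observed labels must then fail, even if the data are exchangeable.
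Xie et al.~\citep{xie2025} solve this {\em open-set} problem with {\em conformal Good--Turing classification}, which combines a closed-set predictor, a test of whether the label is new, and a test of whether it has been seen.
Their main result is that the combination has marginal coverage at least $1-\alpha$.

Formally, this result (Theorem~6 in \citep{xie2025}) is a union bound over three error guarantees, one per component. The work lies in establishing those guarantees, which is done in Theorems~1--5 and~9 and Lemmas~A1, A2 and~A7 of that paper.
The argument builds augmented scores for each $p$-value, compares the randomized $p$-value with a rank among auxiliary variables, and derives the conditional law of the calibration data in order to apply a weighted quantile lemma from earlier work.
We show that these steps can be avoided.

\subsection{Preview of Contributions and Paper Outline}

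Section~\ref{sec:prelim} recalls the components of the method.
Our contributions are then as follows.

First, in Section~\ref{sec:coverage} we obtain the coverage theorem, including the three guarantees on which it rests, by counting errors in a fixed data set.
Two observations make the count short. The test for a given label frequency can err only on one block of points, whose size is the numerator of the Good--Turing $p$-value. Further, the calibration weights, if left unnormalized, are the columns of a matrix whose rows sum to one.

Second, in Section~\ref{sec:consequences} we draw two consequences from the same count. One recovers both optimality results of \citep{xie2025} for feature-blind $p$-values. The other is a finite-sample guarantee for the missing-mass adjustment, which addresses part of an open problem raised in that paper.
Section~\ref{sec:discussion} discusses limitations. Proofs are collected in Appendix~\ref{app:proofs}, where Section~\ref{app:main} contains the entire proof of the main theorem.

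\subsection{Related Work}

The method, its coverage guarantee and the final union bound are due to Xie et al.~\citep{xie2025}, and we know of no other proof of their result.
The general tools we use are familiar.
Deriving the estimator of Good \citep{good1953} by leaving out one observation at a time is classical; see, e.g., \citep{ney1993}.
Bounding the number of ``strange'' points deterministically and then averaging is a standard strategy in conformal inference \citep{barber2021,barber2023}, and the weighted rank inequality that we reprove as Lemma~\ref{lem:rank} is due to Harrison \citep{harrison2012}.
Xie et al.\ use a related calculation, conditional on the unordered sample, to evaluate the exact error of the test for new labels (their Proposition~A3).

Two recent general treatments are also relevant.
Barber and Tibshirani \citep{barber2025} derive many conformal methods, including weighted conformal prediction \citep{tibshirani2019}, from one theorem. Applying it here would require the conditional law of the data given the split, which is the computation we bypass.
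Tibshirani, Barber and Ramdas \citep{tibshirani2026} explain that validity under every exchangeable law is equivalent to a bound on the average error over the orderings of each fixed data set. A bound of the kind we prove must therefore hold; our contribution is a short direct derivation of it.

\section{Preliminaries} \label{sec:prelim}

\subsection{Setup and Problem Statement}

Let $Z_i=(X_i,Y_i)\in\mathcal{X}\times\mathcal{Y}$, for $i\in[n+1]:=\{1,\ldots,n+1\}$, be exchangeable, where $\mathcal{Y}$ is a standard Borel space. All functions are assumed measurable.
The first $n$ points form the {\em reference sample}, and $\mathcal{Y}_n$ is its set of labels.
Given the reference sample and $X_{n+1}$, we want a subset of $\mathcal{Y}_n\cup\{\joker\}$ that covers $Y_{n+1}$ with probability at least $1-\alpha$, for a fixed $\alpha\in(0,1)$. The {\em joker} $\joker$ covers exactly the labels outside $\mathcal{Y}_n$.

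Let $N(y)$ be the frequency of $y$ in the reference sample, let $M_k$ be the number of labels with frequency $k\geq1$, and let $\mathcal{S}_k:=\{i\in[n]:N(Y_i)=k\}$. For $0\leq k\leq n$, define the event $H_k:=\{N(Y_{n+1})=k\}$. The test label is new on $H_{\unseen}:=H_0$ and has been seen on $H_{\seen}:=H_1\cup\cdots\cup H_n$.

\subsection{Conformal Good--Turing $p$-Values} \label{sec:pvalues}

Xie et al.\ propose three statistics for testing $H_k$. The two feature-blind ones are
\begin{align*}
\psi_k^{\mathrm{GT}}:=\frac{G_k}{n+1},\qquad
\psi_k^{\mathrm{RGT}}:=\frac{\lceil UG_k\rceil}{n+1},\qquad
\text{where } G_k:=1+k+(k+1)M_{k+1},
\end{align*}
and $U$ is an independent $\mathrm{Uniform}(0,1)$ variable.
The third uses a score $\hat{s}_k:\mathcal{X}\to\mathbb{R}$. This may be learned from the data, provided it is the same function for all orderings of the $n+1$ points under which $H_k$ holds.
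Writing $r(A):=|\{i\in A:\hat{s}_k(X_i)\geq\hat{s}_k(X_{n+1})\}|$, set
\begin{align} \label{eq:xgt}
\psi_k^{\mathrm{XGT}}:=\frac{1}{n+1}\Bigl(1+\max_{y:N(y)=k}r(\{i\in[n]:Y_i=y\})+r(\mathcal{S}_{k+1})\Bigr),
\end{align}
where an empty maximum is zero.
For each $k$, let $\psi_k$ be any one of these three statistics. Given constants $c_k\geq0$ with $\sum_{k=1}^nc_k\leq1$, and reading $\psi_k/0$ as $\infty$, define
\begin{align} \label{eq:psi}
\psi_{\unseen}:=\psi_0,\qquad \psi_{\seen}:=\max_{k\in[n]:M_k>0}\frac{\psi_k}{c_k}.
\end{align}

\subsection{Closed-Set Prediction and Sample Splitting} \label{sec:closed}

A {\em splitting rule} draws a training set $\Dtr\subseteq[n]$, with probabilities that may depend on $Y_1,\ldots,Y_n$, and leaves the other reference points for calibration. We require only symmetry: the probability of selecting a given collection of points does not depend on the order of the reference sample.

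For a candidate label $y\in\mathcal{Y}_n$, let $\mathcal{D}(y)$ be the multiset $\{Z_1,\ldots,Z_n,(X_{n+1},y)\}$. The nonconformity scores $S_1^{(y)},\ldots,S_{n+1}^{(y)}$ of its points are computed by a real-valued function $s(\,\cdot\,;Z_{\Dtr},\mathcal{D}(y))$, where $Z_{\Dtr}$ is the subsequence of training points. In particular, the scores may depend on $\mathcal{Y}_n$, which is the label set of $\mathcal{D}(y)$.
Randomized scores, here and in~\eqref{eq:xgt}, are included by appending any i.i.d.\ per-point noise to the features and conditioning on any shared seed.

Let $p^{(n+1)}(y)$ be the probability that the rule gave to the realized split. For a calibration index $i$, let $p^{(i)}(y)$ be the probability it would give to that split if $Y_i$ were replaced by $y$.
With both sums over $i\in[n+1]\setminus\Dtr$, the closed-set prediction set at level $u\in[0,1]$ is
\begin{align} \label{eq:closed}
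\hat{C}_u:=\Bigl\{y\in\mathcal{Y}_n:\ \sum_ip^{(i)}(y)\,\I{S_i^{(y)}\geq S_{n+1}^{(y)}}>u\sum_ip^{(i)}(y)\Bigr\}.
\end{align}

This definition contains the closed-set predictors of \citep{xie2025}.
In {\em selective splitting}, each point $i$ is sent to calibration independently with probability $\pi(N(Y_i))$, for a given function $\pi$, and~\eqref{eq:closed} is their weighted set with the denominator cleared.
In full conformal prediction $\Dtr=\emptyset$, and in ordinary split conformal prediction $\Dtr$ is a uniformly random set of given size. (By exchangeability, a fixed set of that size gives the same error probability.)
In these two cases the $p^{(i)}(y)$ are all equal. With $m$ calibration points,~\eqref{eq:closed} then asks that fewer than $(1-u)(m+1)$ of their scores lie strictly below the test score, which is the usual quantile rule.

\section{Coverage of Open-Set Prediction Sets} \label{sec:coverage}

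\subsection{Conformal Good--Turing Classification}

Given nonnegative levels with $\alpha_{\class}+\alpha_{\unseen}+\alpha_{\seen}=\alpha$, the method outputs
\begin{align} \label{eq:cgtc}
\hat{C}^*:=\begin{cases}
\hat{C}_{\alpha_{\class}}, & \text{if }\psi_{\unseen}\leq\alpha_{\unseen}\text{ and }\psi_{\seen}>\alpha_{\seen},\\
\{\joker\}, & \text{if }\psi_{\unseen}>\alpha_{\unseen}\text{ and }\psi_{\seen}\leq\alpha_{\seen},\\
\hat{C}_{\alpha_{\class}}\cup\{\joker\}, & \text{otherwise}.
\end{cases}
\end{align}
Its three components err on the events
\begin{gather*}
E_{\unseen}:=\{\psi_{\unseen}\leq\alpha_{\unseen}\}\cap H_{\unseen},\qquad
E_{\seen}:=\{\psi_{\seen}\leq\alpha_{\seen}\}\cap H_{\seen},\\
E_{\class}:=\{Y_{n+1}\notin\hat{C}_{\alpha_{\class}}\}\cap H_{\seen}.
\end{gather*}

\begin{theorem}[Xie et al.~\citep{xie2025}] \label{thm:main}
Assume $Z_1,\ldots,Z_{n+1}$ are exchangeable. Then, for all $u\in[0,1]$ and $0\leq k\leq n$:
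\begin{enumerate}
\item[(i)] $\P{\psi_k\leq u,\,H_k}\leq u$ for each of $\psi_k^{\mathrm{GT}}$, $\psi_k^{\mathrm{RGT}}$ and $\psi_k^{\mathrm{XGT}}$;
\item[(ii)] $\mathbb{P}[Y_{n+1}\notin\hat{C}_u,\,H_{\seen}]\leq u$;
\item[(iii)] $\mathbb{P}[Y_{n+1}\in\hat{C}^*]\geq1-\alpha$.
\end{enumerate}
Moreover, (iii) holds if~\eqref{eq:psi} and~\eqref{eq:closed} are replaced by any components for which $E_{\unseen}$, $E_{\seen}$ and $E_{\class}$ have probabilities at most $\alpha_{\unseen}$, $\alpha_{\seen}$ and $\alpha_{\class}$, respectively.
\end{theorem}

The last sentence is Theorem~6 of \citep{xie2025} as stated there. The rest discharges its hypotheses, so that (iii) is a guarantee for the method itself. No assumption is made about ties among the scores.

\subsection{Counting Leave-One-Out Errors}

The proof fixes the $n+1$ points and plays $n+1$ {\em rounds}, with point $j$ as the test point in round $j$.
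The event $H_k$ holds exactly when $j$ lies in the block $B_k$ of points whose label occurs $k+1$ times in all. In each such round $G_k=|B_k|$, and the numerator of~\eqref{eq:xgt} is at least the rank of $j$ in the block. This leads to~(i).

For (ii), consider the matrix whose entry $q_j(T)$ is the probability that round $j$ trains on the set of points $T$.
Whichever round draws $T$, the weights that~\eqref{eq:closed} uses for the true label are the entries of column $T$. The errors therefore take up at most a fraction $u$ of each column, and the whole matrix sums to $n+1$.
Table~\ref{tab:comparison} lists what these two observations replace.

\begin{table}[!htb]
\centering
\small
\caption{Ingredients of the two proofs. Both end with the same union bounds.}
\label{tab:comparison}
\smallskip
\begin{tabular}{p{0.17\textwidth}p{0.46\textwidth}p{0.27\textwidth}}
\toprule
Component & Proof in \citep{xie2025} & Proof in Appendix~\ref{app:main}\\
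\midrule
$\psi_k^{\mathrm{GT}}$, $\psi_k^{\mathrm{RGT}}$ & Lemma on exchangeable augmented scores; $n+1$ auxiliary uniform variables; matching of two conditional laws & $\P{U\leq t}\leq t$\\[3pt]
$\psi_k^{\mathrm{XGT}}$ & Same lemma, with a third augmented score & Rank inequality on $B_k$\\[3pt]
Selective splitting & Conditional joint law of the calibration and test points; sums over permutations; weighted quantile lemma quoted from \citep{liang2026}; tie-breaking & Rank inequality on each column\\[3pt]
Standard sets & Separate appeal to the standard coverage theorem, with the augmented label set & Special case of the row above\\
\bottomrule
\end{tabular}
\end{table}

\section{Further Consequences of the Count} \label{sec:consequences}

\subsection{Optimality of Feature-Blind $p$-Values}

For statistics that see the data only through the frequency profile $\mathcal{F}_n:=(M_1,\ldots,M_n)$, the count is exact and so characterizes validity.
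Call a profile $f$ {\em compatible} with $H_k$ if $k=0$ or its $k$-th entry is positive, and write $G_k(f)$ for the corresponding value of $G_k$.

\begin{proposition} \label{prop:optimal}
Assume $|\mathcal{Y}|\geq n+1$, and fix $u\in(0,1)$ and $0\leq k\leq n$. A statistic $g(\mathcal{F}_n,U)$ satisfies $\P{g(\mathcal{F}_n,U)\leq u,\,H_k}\leq u$ under every exchangeable law if and only if
\begin{align} \label{eq:optimal}
\P{g(f,U)\leq u}\leq\frac{u(n+1)}{G_k(f)}\qquad\text{for every profile $f$ compatible with $H_k$}.
\end{align}
\end{proposition}

For a deterministic $g$ that is valid at all levels, the left side of~\eqref{eq:optimal} is zero or one, so it vanishes whenever $u<G_k(f)/(n+1)$. Hence $g\geq\psi_k^{\mathrm{GT}}$ on compatible profiles. Also, $\psi_k^{\mathrm{RGT}}$ attains~\eqref{eq:optimal} with equality at $u=\ell/(n+1)$, for $\ell=1,\ldots,G_k(f)$. These are the optimality claims in Theorems~2 and~3 of \citep{xie2025}.

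\subsection{Finite-Sample Coverage with the Missing-Mass Adjustment}

To make the method less conservative, Xie et al.\ adapt its levels to the estimate $\widehat\mu_n:=(M_1+1)/(n+1)$ of the probability of a new label.
Fix nonnegative base levels with $\tilde\alpha_{\class}+\tilde\alpha_{\unseen}+\tilde\alpha_{\seen}=\alpha$ and a constant $\delta\in[0,2/(n+1)]$, and compute~\eqref{eq:cgtc} with
\begin{align} \label{eq:adjust}
\alpha_{\unseen}=\tilde\alpha_{\unseen}\wedge\widehat\mu_n,\qquad
\alpha_{\seen}=\tilde\alpha_{\seen},\qquad
\alpha_{\class}=\frac{\alpha-\alpha_{\unseen}-\alpha_{\seen}}{1-\widehat\mu_n+\delta}\wedge1,
\end{align}
taking $\alpha_{\class}=1$ if the denominator vanishes.
Their adjustment is the case $\delta=0$. Their Theorem~7 shows that it is valid as $n\to\infty$, under conditions that include the convergence of $\P{H_0}$ and the consistency of $\widehat\mu_n$. The next result needs neither.

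\begin{theorem} \label{thm:adjust}
Assume $Z_1,\ldots,Z_{n+1}$ are exchangeable, and use the components~\eqref{eq:psi} and~\eqref{eq:closed} with the levels~\eqref{eq:adjust}. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] the splitting rule always assigns $\mathcal{S}_1$ to training, as in selective splitting with $\pi(1)=0$;
\item[(b)] the score function takes its largest value at every point whose label is absent from the training set.
\end{enumerate}
Then, for every $n$,
\begin{align*}
\mathbb{P}[Y_{n+1}\in\hat{C}^*]\geq1-\alpha-\frac{2}{n+1}+\delta.
\end{align*}
\end{theorem}

Thus the original adjustment loses at most $2/(n+1)$, and the choice $\delta=2/(n+1)$ loses nothing.
Condition (a) follows the recommendation in \citep{xie2025}. Condition (b) holds for negative-probability scores and for generalized inverse quantile scores \citep{romano2020}, if the classifier gives probability zero to labels outside its training set.

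The loss at $\delta=0$ cannot be removed entirely. Let $n\geq2$, let all labels be equal and all scores distinct, and take $\pi(1)=0$, $\pi(k)=1$ for $k\geq2$, and $\tilde\alpha_{\class}=\alpha=n/(n+1)^2$. Then $\alpha_{\class}=1/(n+1)$, so the label is missed whenever the test point has the largest score. This has probability $1/(n+1)>\alpha$.

\section{Discussion} \label{sec:discussion}

The coverage of conformal Good--Turing classification reduces to a count in a fixed data set, with exchangeability needed only to average over the rounds.
The count does not use the product form of selective splitting. It therefore also covers the practical choice in \citep{xie2025} of a function $\pi$ that depends on $M_1$, provided $M_1$ is recomputed after the replacement that defines each $p^{(i)}(y)$.

Theorem~\ref{thm:adjust} has two limitations. Without (a), the asymptotic result of \citep{xie2025} uses a distributional assumption (their Assumption~1) in place of our pointwise condition (b), and we do not recover it under that assumption alone. In addition, the base levels and the constants $c_k$ must be fixed in advance. We do not obtain a guarantee when they are tuned by cross-validation.

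\clearpage
\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}

\section{Mathematical Proofs} \label{app:proofs}

\subsection{Coverage of Open-Set Prediction Sets} \label{app:main}

\begin{lemma}[Rank inequality \citep{harrison2012}] \label{lem:rank}
Given finitely many weights $w_i\geq0$, real numbers $v_i$, and $t\geq0$, let $R$ be the set of indices $j$ with $\sum_iw_i\,\I{v_i\geq v_j}\leq t$. Then $\sum_{j\in R}w_j\leq t$.
\end{lemma}

\begin{proof}
If $R$ is nonempty, take $j\in R$ with the smallest $v_j$. Then $R\subseteq\{i:v_i\geq v_j\}$, and the latter set has weight at most $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sequence $z$ of points $z_i=(x_i,y_i)$, $i\in[n+1]$. In {\em round} $j$, run the method with $z_j$ as the test point and the other points, in their original order, as the reference sample. We always refer to points by their indices in $z$.
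For an event $E$, let $\cnt_z(E)$ be the expected number of rounds in which $E$ occurs, the expectation being over $U$ and the split.
Moving $Z_j$ to the end does not change the law of $Z=(Z_1,\ldots,Z_{n+1})$, so
\begin{align} \label{eq:loo}
\E{\cnt_Z(E)}=(n+1)\,\P{E}.
\end{align}
For (i) and (ii), it thus suffices to bound the count of each event by $u(n+1)$, for every $z$.

\medskip\noindent\emph{Part (i).}
Let $B_k$ be the set of $j$ such that $y_j$ occurs exactly $k+1$ times in $z$. The event $H_k$ holds in round $j$ if and only if $j\in B_k$, so we may assume $B_k\neq\emptyset$.
In such a round, $B_k$ is the disjoint union of $\{j\}$, the $k$ reference points with label $y_j$, and $\mathcal{S}_{k+1}$. Comparing these three sets with the three terms of $G_k$ and of~\eqref{eq:xgt} gives
\begin{align*}
G_k=|B_k|,\qquad
(n+1)\,\psi_k^{\mathrm{XGT}}\geq\sum_{i\in B_k}\I{\hat{s}_k(x_i)\geq\hat{s}_k(x_j)}.
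\end{align*}
The function $\hat{s}_k$ is the same in all these rounds. By Lemma~\ref{lem:rank} with unit weights on $B_k$, at most $u(n+1)$ of them have $\psi_k^{\mathrm{XGT}}\leq u$.
Both $\psi_k^{\mathrm{GT}}$ and $\psi_k^{\mathrm{RGT}}$ are at least $U|B_k|/(n+1)$, so for them the count is at most $|B_k|\,\P{U\leq u(n+1)/|B_k|}\leq u(n+1)$.

\medskip\noindent\emph{Part (ii).}
For $T\subseteq[n+1]$, let $q_j(T)$ be the probability that round $j$ has training set $T$. Then $\sum_Tq_j(T)=1$, and $q_j(T)=0$ if $j\in T$.
Suppose round $j$ draws $T$ and its true label $y_j$ has been seen.
Replacing a calibration point $z_i$ by $z_j$ gives the reference sample of round $i$, up to order, so $p^{(i)}(y_j)=q_i(T)$ by the symmetry of the splitting rule. The test point itself has weight $q_j(T)$.
The score of point $i$ is $v_i^T:=s(z_i;z_T,\{z_1,\ldots,z_{n+1}\})$, which does not depend on $j$.
Hence $y_j\notin\hat{C}_u$ if and only if
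\begin{align} \label{eq:miss}
\sum_{i=1}^{n+1}q_i(T)\,\I{v_i^T\geq v_j^T}\leq u\sum_{i=1}^{n+1}q_i(T).
\end{align}
Applying Lemma~\ref{lem:rank} for each $T$,
\begin{align*}
\cnt_z(Y_{n+1}\notin\hat{C}_u,\,H_{\seen})
\leq\sum_T\ \sum_{j\text{ satisfying \eqref{eq:miss}}}q_j(T)
\leq u\sum_T\sum_{i=1}^{n+1}q_i(T)=u(n+1).
\end{align*}

\medskip\noindent\emph{Part (iii).}
By~\eqref{eq:cgtc}, a new label is missed only on $E_{\unseen}$, and a seen label only on $E_{\seen}\cup E_{\class}$. A union bound proves the last sentence of the theorem.
For the components~\eqref{eq:psi} and~\eqref{eq:closed}, parts (i) and (ii) give $\P{E_{\unseen}}\leq\alpha_{\unseen}$ and $\P{E_{\class}}\leq\alpha_{\class}$. Finally, for $k\geq1$ the event $H_k$ implies $M_k>0$, so (i) gives
\[
\P{E_{\seen}}\leq\sum_{k=1}^n\P{\psi_k\leq c_k\alpha_{\seen},\,H_k}\leq\alpha_{\seen}. \qedhere
\]
\end{proof}

\subsection{Further Consequences of the Count}

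\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Deleting any point of $B_k$ lowers the frequency of one label from $k+1$ to $k$. If $B_k\neq\emptyset$, all rounds $j\in B_k$ therefore have the same profile $f$, which is compatible with $H_k$, and
\begin{align*}
\cnt_z\bigl(g(\mathcal{F}_n,U)\leq u,\,H_k\bigr)=G_k(f)\,\P{g(f,U)\leq u}.
\end{align*}
If $B_k=\emptyset$, the count is zero. Sufficiency now follows from~\eqref{eq:loo}.
For necessity, we use the distribution from Lemma~A3 of \citep{xie2025}. Given a compatible $f$, form $z$ by appending to a sample with profile $f$ a point whose label has frequency $k$ in that sample, and let $Z$ be a uniformly random ordering of $z$. The count above is the same for every ordering, so~\eqref{eq:loo} turns validity under this law into~\eqref{eq:optimal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adjust}]
Fix $z$, and set $\mu:=|B_0|/(n+1)$ and $\varepsilon:=2/(n+1)-\delta\geq0$. A miss still requires one of the three error events, now defined with the levels~\eqref{eq:adjust}. By~\eqref{eq:loo}, it suffices to show that their counts add up to at most $(n+1)(\alpha+\varepsilon)$.

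\medskip\noindent\emph{The two tests.}
The event $E_{\unseen}$ requires both $j\in B_0$ and $\psi_0\leq\tilde\alpha_{\unseen}$. The event $E_{\seen}$ requires $H_k$ and $\psi_k\leq c_k\tilde\alpha_{\seen}$ for some $k\geq1$. The counts in part (i) above thus give
\begin{align} \label{eq:tests}
\cnt_z(E_{\unseen})+\cnt_z(E_{\seen})\leq(n+1)\bigl\{(\tilde\alpha_{\unseen}\wedge\mu)+\tilde\alpha_{\seen}\bigr\}.
\end{align}
If $\mu=1$, then $E_{\class}$ never occurs and we are done, so assume $\mu<1$.

\medskip\noindent\emph{The classification level.}
Let $a\in[0,1]$ be the largest value of $\alpha_{\class}$ over the rounds $j\notin B_0$. Deleting such a point destroys no singleton and creates at most one, so $\mu\leq\widehat\mu_n\leq\mu+2/(n+1)$ in these rounds. Evaluating~\eqref{eq:adjust} in a round that attains $a$,
\begin{align} \label{eq:level}
a(1-\mu)\leq a(1-\widehat\mu_n+\delta)+\varepsilon
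\leq\alpha-(\tilde\alpha_{\unseen}\wedge\mu)-\tilde\alpha_{\seen}+\varepsilon.
\end{align}

\medskip\noindent\emph{The classification errors.}
Suppose $E_{\class}$ occurs in round $j$ with training set $T$, where $q_j(T)>0$. Then $j\notin B_0$ and~\eqref{eq:miss} holds with $u=a$.
We claim that every $i\in B_0$ contributes its full weight $q_i(T)$ to the left side of~\eqref{eq:miss}.
If $i\in T$, that weight is zero. Under (a) this is the only case, since $i$ is a singleton of the reference sample in round $j$.
Under (b), if $i\notin T$, then $y_i$ is absent from the training set, so $v_i^T\geq v_j^T$. This proves the claim.

Each such $i$ contributes only $a\,q_i(T)\leq q_i(T)$ to the right side, so~\eqref{eq:miss} remains true with both sums restricted to $i\notin B_0$. Applying Lemma~\ref{lem:rank} to these indices for each $T$,
\begin{align*}
\cnt_z(E_{\class})\leq a\sum_T\sum_{i\notin B_0}q_i(T)=(n+1)\,a(1-\mu).
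\end{align*}
Bounding the right side by~\eqref{eq:level} and adding~\eqref{eq:tests} gives the required total $(n+1)(\alpha+\varepsilon)$.
\end{proof}

\end{document}
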